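# Resilience Suffices for Adversarial Bi-Criteria Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal, Jain, Pokhriyal and Quinn turn any $(\alpha,\beta,\delta,N)$-resilient offline algorithm into a stochastic bandit algorithm with regret and cumulative constraint violation $O((\delta^2N\log T)^{1/3}T^{2/3})$. They leave adversarial feedback open. We show that the same offline property suffices against an adaptive adversary, on every known convex class of instances. With $n$ base arms, a deterministic resilient algorithm yields regret and violation $\tilde O((\delta^2Nn)^{1/3}T^{2/3})$ with high probability. The same learner retains the original bound if the environment is stochastic. A randomized resilient algorithm yields $\tilde O((\delta^2Nn)^{1/4}T^{3/4})$. Both adversarial rates are optimal in all four parameters, up to logarithmic factors.

## 1 Introduction

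In a bi-criteria combinatorial bandit, a learner repeatedly selects a subset of $n$ base arms. It observes one noisy objective value and one noisy constraint value for that subset. The offline problem is usually hard, so the learner is compared with an $(\alpha,\beta)$-approximate solution.

Aggarwal et al. (2026) reduce this problem to an offline property called *resilience*: the offline algorithm makes $N$ value queries, and errors of size $\epsilon$ cost at most $\delta\epsilon$ in each criterion. Their main theorem (Theorem 3 there) bounds expected regret and cumulative constraint violation (CCV) by $O((\delta^2N\log T)^{1/3}T^{2/3})$. Their learner answers each query by averaging repeated plays and then commits to the output. This requires that the mean functions never change.

Existing reductions for changing functions need more than resilience. They rely on a greedy structure or on a linear inequality extracted from the approximation proof. We therefore ask:

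> *Is resilience by itself enough for adversarial bandit learning, and at what rate?*

We answer this question for convex classes of instances, meaning classes closed under averaging. Linear, submodular and monotone submodular functions all form such classes. Our contributions are as follows.

1. **Removal of the stochastic assumption.** Every deterministic resilient algorithm gives regret and CCV $\tilde O((\delta^2Nn)^{1/3}T^{2/3})$ against an adaptive adversary. The same learner achieves the original bound in a stochastic environment, without being told which case it faces (Theorem 1).

2. **Randomized offline algorithms.** Resilience in expectation gives $\tilde O((\delta^2Nn)^{1/4}T^{3/4})$ against an adaptive adversary (Theorem 2).

3. **Matching lower bounds.** Both rates are optimal up to logarithms (Theorem 3). Thus the extra factor $n^{1/3}$ is necessary, and offline randomization changes the optimal exponent of $T$.

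Our adversarial learner knows the class and is not computationally efficient. Proposition 2 shows that a reduction of this generality cannot avoid the first limitation, nor the second if one-way functions exist.

## 2 Related Work

**Table 1.** General offline-to-online reductions with bandit feedback. Logarithms are omitted. In the third row, $C$, $d$ and $m$ are the coefficient bound, dimension and mass of the linearization.

| Reference | Offline requirement | Environment | Unknown constraint | Bound |
|---|---|---|---|---|
| Nie et al. (2023) | resilience | stochastic | no | $(\delta^2N)^{1/3}T^{2/3}$ |
| Aggarwal et al. (2026) | resilience | stochastic | yes | $(\delta^2N)^{1/3}T^{2/3}$ |
| Quinn and Aggarwal (2026) | feasible linearization | adversarial | no | $(C^2dm^2)^{1/3}T^{2/3}$ |
| Theorems 1 and 3 | deterministic resilience, convex class | adversarial | yes | $(\delta^2Nn)^{1/3}T^{2/3}$, tight |
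| Theorems 2 and 3 | resilience, convex class | adversarial | yes | $(\delta^2Nn)^{1/4}T^{3/4}$, tight |

### 2.1 Reductions for Stochastic Bandit Feedback

Nie et al. (2023) introduced the reduction for a single objective. Fourati et al. (2024) allow the number of queries to depend on the desired accuracy, and Aggarwal et al. (2026) add a second criterion. Aggarwal (2026) proves resilience for a randomized matroid algorithm. The adversary in that work controls the offline oracle, while the bandit remains stochastic. That paper also uses a clipped-oracle coupling, as our Lemma 1 does.

### 2.2 Reductions for Adversarial Bandit Feedback

Kakade et al. (2009) treat linear objectives. Streeter and Golovin (2008) and Niazadeh et al. (2021) learn the individual steps of a greedy algorithm. Quinn and Aggarwal (2026) require a linear upper bound on the approximation shortfall whose coefficients can be estimated from feasible plays. They construct such bounds problem by problem. Our Lemma 2 derives a related inequality from resilience and convexity alone.

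For particular problems, specialized methods are efficient and can have better rates. An example is the $\sqrt T$ bound of Nikolaou and Terzi (2026) for monotone submodular rewards under a cardinality constraint.

### 2.3 Structured Bandits and Forecasting

Foster et al. (2022), building on Lattimore and György (2021), bound ordinary adversarial regret through the decision-estimation coefficient of the convex hull of a class and the logarithm of the number of decisions. Glasgow and Rakhlin (2023) study that coefficient for approximation regret. These works motivate our approach, and Lemma 1 is an inequality of the decision-estimation type.

Our learner uses defensive forecasting (Vovk et al., 2005), the minimax approach to calibration (Foster and Hart, 2021), and the product update of Cesa-Bianchi et al. (2007). Testing a stochastic learner and switching when the test fails is an idea of Bubeck and Slivkins (2012).

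Our lower bounds combine costly informative actions, as in Hao et al. (2020), with a sequence of secrets in which later instances reveal earlier secrets, as in Blum (1994) and Bun (2020). Hazan and Koren (2016) give a related computational barrier for optimization oracles.

## 3 Resilience of Offline Algorithms on Convex Classes

Let $|\Omega|=n$. A *table* is a map $M=(f,g):2^\Omega\to[0,1]^2$. For values in $[0,h]$, the bounds of Theorems 1 and 2 are multiplied by $h$. Fix a threshold $\kappa\in[0,1]$ and a known family $\mathcal S\subseteq2^\Omega$, by default $2^\Omega$. The offline problem is to maximize $f(S)$ over $S\in\mathcal S$ subject to $g(S)\le\kappa$. Let $\mathcal C$ be the class of tables for which the offline algorithm is designed.

**Definition 1** (Aggarwal et al., 2026). Let $0<\alpha\le1\le\beta$. An algorithm $\mathcal A$ that queries at most $N$ sets is *$(\alpha,\beta,\delta,N)$-resilient on $\mathcal C$* if the following holds. For every $M=(f,g)\in\mathcal C$, every $\epsilon>0$ and every table $\hat M$ with $\|\hat M-M\|_\infty<\epsilon$, its output $S^{\mathcal A}$ on $\hat M$ satisfies
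$$
\mathbb Ef(S^{\mathcal A})\ge\alpha f(S)-\delta\epsilon,\qquad \mathbb Eg(S^{\mathcal A})\le\beta\kappa+\delta\epsilon
$$
whenever $S\in\mathcal S$ and $g(S)\le\kappa$.

We assume $\delta\ge1$ and $1\le N\le2^n$. A *criterion* is a pair $c=(S,\mathsf f)$ or $c=(S,\mathsf g)$ with $S\in\mathcal S$. Its loss and domain are
$$
\ell_{(S,\mathsf f)}(M,A)=\alpha f(S)-f(A),\qquad \ell_{(S,\mathsf g)}(M,A)=g(A)-\beta\kappa,\qquad \mathcal C_c=\{M\in\mathcal C:g(S)\le\kappa\}.
$$
We discard criteria with empty domain. Resilience says that $\mathbb E\ell_c(M,S^{\mathcal A})\le\delta\epsilon$ for $M\in\mathcal C_c$. If $\mathcal C$ is convex, so is each $\mathcal C_c$. The only other facts we use about the losses are
$$
\ell_c\text{ is affine in }M,\qquad \ell_c\le1,\qquad |\ell_c(M,A)-\ell_c(M,A')|\le1. \tag{1}
$$

**Remark 1.** The upper bounds also cover minimizing $f$ subject to $g\ge\kappa$, with $\beta\le1\le\alpha$. The losses are then $f(A)-\alpha f(S)$ and $\beta\kappa-g(A)$, and they satisfy (1). Moreover, if resilience is known only for $\epsilon\le\epsilon_{\max}$, then by (1) it holds for all $\epsilon$ with parameter $\max\{\delta,1/\epsilon_{\max}\}$.

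We will run $\mathcal A$ on forecasts $Y$. These are arbitrary tables, possibly far from every member of $\mathcal C$. Let $Q(Y)$ be the collection of queried sets and $S(Y)$ the output. Define
$$
\nu_Y(A)=\mathbb P(A\in Q(Y)),\qquad \bar\ell_c(M,Y)=\mathbb E\ell_c(M,S(Y)),\qquad \langle D,D'\rangle_Y=\sum_A\nu_Y(A)\,D(A)\cdot D'(A),
$$
and $\|D\|_Y^2=\langle D,D\rangle_Y$. Note that $\sum_A\nu_Y(A)\le N$.

**Lemma 1 (Only queried errors matter).** Let $\mathcal A$ be resilient and let $\gamma>0$. For every criterion $c$, every $M\in\mathcal C_c$ and every table $Y$,
$$
\bar\ell_c(M,Y)\le\gamma+B\|M-Y\|_Y^2 \tag{2}
$$
with $B=\delta^2/\gamma^2$. If $\mathcal A$ is deterministic, then
$$
\ell_c(M,S(Y))\le\delta\max_{A\in Q(Y)}\|M(A)-Y(A)\|_\infty, \tag{3}
$$
and (2) holds with $B=\delta^2/(4\gamma)$.

*Proof.* Put $\epsilon=\gamma/\delta$, and call $A$ *bad* if $\|M(A)-Y(A)\|_\infty\ge\epsilon$. Let $\hat M$ equal $M$ on bad sets and $Y$ elsewhere. Resilience gives $\bar\ell_c(M,\hat M)\le\gamma$.

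With the same random seed, the runs on $Y$ and $\hat M$ coincide unless the run on $Y$ queries a bad set. That event has probability at most $\sum_{A\text{ bad}}\nu_Y(A)\le\|M-Y\|_Y^2/\epsilon^2$. Together with (1), this proves (2).

For deterministic $\mathcal A$, let $\hat M$ equal $Y$ on $Q(Y)$ and $M$ elsewhere. The runs on $Y$ and $\hat M$ are identical. Letting $\epsilon$ decrease to $\|\hat M-M\|_\infty$ gives (3). The inequality $\delta x\le\gamma+\delta^2x^2/(4\gamma)$ then gives (2). ∎

Against an adversary, the squared error in (2) can be large in every round. Convexity lets us replace it by an affine function of $M$, in which errors can cancel across rounds.

**Lemma 2 (An affine certificate).** Suppose that $\mathcal C$ is convex and (2) holds. For every $c$ and $Y$ there is a map $D_{c,Y}:2^\Omega\to[-1,1]^2$ such that, for all $M\in\mathcal C_c$,
$$
\bar\ell_c(M,Y)\le\gamma+B\left(2\langle D_{c,Y},M-Y\rangle_Y-\|D_{c,Y}\|_Y^2\right). \tag{4}
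$$

*Proof.* Let $M^*$ maximize $\bar\ell_c(M,Y)-B\|M-Y\|_Y^2$ over the closure of $\mathcal C_c$, which is compact and convex. Set $D=D_{c,Y}=M^*-Y$. Since $\bar\ell_c$ is affine in $M$, first-order optimality gives
$$
\bar\ell_c(M,Y)-\bar\ell_c(M^*,Y)\le2B\langle D,M-M^*\rangle_Y=2B\langle D,M-Y\rangle_Y-2B\|D\|_Y^2.
$$
By continuity, (2) holds at $M^*$, so $\bar\ell_c(M^*,Y)\le\gamma+B\|D\|_Y^2$. Adding the two inequalities proves (4). ∎

All the certificates use the same query weights $\nu_Y$. One exploratory play therefore tests all of them at once.

## 4 From Resilient Offline Algorithms to Adversarial Bandit Guarantees

In round $t\le T$, the adversary chooses $M_t=(f_t,g_t)\in\mathcal C$ with knowledge of the entire past. Using fresh randomness, the learner selects $A_t\subseteq\Omega$. It observes only a vector $O_t\in[0,1]^2$ whose mean, conditional on everything so far, is $M_t(A_t)$.

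The comparators are the sets in $\mathcal K=\{S\in\mathcal S:g_t(S)\le\kappa\text{ for all }t\}$, which we assume is nonempty. This is the customary benchmark for adversarial constraints, since competing with actions that are feasible only on average is impossible in general (Mannor et al., 2009). Define
$$
\mathcal R_f(T)=\alpha\max_{S\in\mathcal K}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(A_t),\qquad \mathcal V_g(T)=\sum_{t=1}^Tg_t(A_t)-\beta\kappa T.
$$
The environment is *stochastic* if $M_t$ is the same table in every round. The expectations of these quantities are then the regret and CCV of Aggarwal et al. (2026).

Call $c$ *active* if $M_t\in\mathcal C_c$ in every round. Then $\max\{\mathcal R_f(T),\mathcal V_g(T)\}$ is the largest value of $\sum_t\ell_c(M_t,A_t)$ over active criteria.

### 4.1 Algorithm Description

For a failure probability $\xi\in(0,1)$, put
$$
L_0=\log(20N/\xi),\qquad L=\log(20\max\{N,|\mathcal S|\}/\xi)=O(n+\log(1/\xi)).
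$$
In Algorithm 1, each criterion bets that the forecast errs in the direction of its certificate. The learner chooses forecasts so that the total wealth of the criteria barely grows in expectation.

**Algorithm 1 (Forecast and Solve).** The inputs are $\mathcal A$, $\mathcal C$, $T$, $\gamma\in(0,1]$ and $B$. Let $\mathcal Y$ be the finite set of tables with entries in $\{0,1/T,\dots,1\}$. Set $w_{0,c}=1$ for all $c$, and write $W_t=\sum_cw_{t,c}$. In round $t$:

1. Choose a distribution $\mu_t$ on $\mathcal Y$ such that every table $M$ satisfies
$$
\mathbb E_{Y\sim\mu_t}\sum_c\frac{w_{t-1,c}}{W_{t-1}}\langle D_{c,Y},M-Y\rangle_Y\le\frac{2N}{T}. \tag{5}
$$
2. Draw $Y_t\sim\mu_t$ and simulate $\mathcal A$ on $Y_t$ with a fresh seed.
3. *Explore* by playing each set in $Q(Y_t)$ with probability $\gamma/N$. With the remaining probability, play $S(Y_t)$.
4. Set $w_{t,c}=w_{t-1,c}(1+X_{t,c})$, where
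$$
X_{t,c}=\tfrac18\,\mathbf 1[\text{explore}]\;D_{c,Y_t}(A_t)\cdot(O_t-Y_t(A_t)).
$$

Appendix A shows that Step 1 is always possible. For deterministic $\mathcal A$, we precede Algorithm 1 with an audited version of the original explore-then-commit learner.

**Algorithm 2 (Explore, Audit, Switch).** Set $\gamma_0=(\delta^2NL_0/T)^{1/3}$, $\epsilon=\gamma_0/\delta$ and $v=L_0/\epsilon^2=\gamma_0T/N$. Stop whenever the horizon is reached.

1. *Explore.* Run $\mathcal A$, answering each distinct query $A$ with the mean $y(A)$ of $\lceil v\rceil$ plays. Let $Q$ be the collection of queried sets and $\hat S$ the output.
2. *Audit.* In each round, audit each $A\in Q$ with probability $\gamma_0/N$ by playing it. Otherwise play $\hat S$. Let $H(A)$ be the running sum of $O_t-y(A)$ over the audits of $A$. End this phase once $\|H(A)\|_\infty>3\epsilon v$ for some $A$.
3. *Switch.* Run Algorithm 1 with $\gamma=(\delta^2NL/T)^{1/3}$ and $B=\delta^2/(4\gamma)$ for the remaining rounds.

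If a prescribed value of $\gamma_0$ or $\gamma$ exceeds 1, the corresponding bound below exceeds $T$. It then holds by (1), and the affected procedure may play arbitrarily.

### 4.2 Regret and CCV Analysis

**Theorem 1 (Deterministic offline algorithms).** Let $\mathcal A$ be deterministic and $(\alpha,\beta,\delta,N)$-resilient on $\mathcal C$. Algorithm 2 has both of the following guarantees.

(a) If $\mathcal C$ is convex, then against every adaptive adversary, with probability at least $1-\xi$,
$$
\max\{\mathcal R_f(T),\mathcal V_g(T)\}\le22\,(\delta^2NL)^{1/3}T^{2/3}.
$$

(b) In a stochastic environment, whether or not $\mathcal C$ is convex, with probability at least $1-\xi$ it never switches and
$$
\max\{\mathcal R_f(T),\mathcal V_g(T)\}\le11\,(\delta^2NL_0)^{1/3}T^{2/3}.
$$

**Theorem 2 (Randomized offline algorithms).** Let $\mathcal A$ be $(\alpha,\beta,\delta,N)$-resilient on a convex class. Run Algorithm 1 with $\gamma=(\delta^2NL/T)^{1/4}$ and $B=\delta^2/\gamma^2$. Against every adaptive adversary, with probability at least $1-\xi$,
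$$
\max\{\mathcal R_f(T),\mathcal V_g(T)\}\le35\,(\delta^2NL)^{1/4}T^{3/4}.
$$

**Remark 2.** Taking $\xi=1/T$ gives bounds in expectation, at an additive cost of 1. Theorem 1(b) thus recovers the bound of Aggarwal et al. (2026) for deterministic algorithms, which include all three of their examples. For a randomized algorithm in an environment known to be stochastic, their bound remains the better one.

Both theorems rest on the following estimate.

**Proposition 1.** Suppose that $\mathcal C$ is convex and (2) holds. Run Algorithm 1 for a fixed number $T'\le T$ of rounds. With probability at least $1-\xi/2$, every active criterion satisfies
$$
\sum_{t\le T'}\ell_c(M_t,A_t)\le2\gamma T+\frac{32NBL}{\gamma}+\sqrt{TL}. \tag{6}
$$

*Proof sketch.* Condition (5) keeps the expected total wealth below $4|\mathcal S|$, so with high probability no criterion has log-wealth above $L$. The log-wealth of a criterion is in turn at least $\gamma/(16N)$ times the sum of the parenthesized terms in (4), minus $L$. Here the negative term $-\|D\|_Y^2$ pays for the variance of the bets. Summing (4) then bounds the loss of the outputs, and exploration adds $\gamma T$. The full proofs of Proposition 1 and both theorems are in Appendices A and B.

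Known resilience results now give adversarial guarantees with no further offline analysis. We record two examples.

**Corollary 1 (Submodular Cover).** Let $f$ be a known linear cost with item costs in $[c_{\min},c_{\max}]$, where $c_{\min}>0$, and let $0<\omega<\kappa$. Let an adaptive adversary choose monotone submodular utilities $g_t$ with $g_t(\Omega)\ge\kappa$. For $\alpha=1+\ln(\kappa/\omega)$ and $\beta=1-\omega/\kappa$, expected regret and CCV are
$$
O\left(\Big(\frac{c_{\max}}{\omega c_{\min}}\Big)^{2/3}n^{4/3}(n+\log T)^{1/3}T^{2/3}\right).
$$

*Proof.* The class is convex. By Theorem 1 of Aggarwal et al. (2026), the deterministic algorithm Greedy-MINTSS is resilient for $\epsilon\le\omega c_{\min}/(4nc_{\max})$, with $N=n^2$ and $\delta=(3+6n)c_{\max}f_{\max}/(\omega c_{\min})$. Here $f_{\max}\le1$, and we stop the algorithm if it exhausts $\Omega$. By Remark 1, $\delta=9nc_{\max}/(\omega c_{\min})$ works for all $\epsilon$. Apply Theorem 1(a). ∎

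**Corollary 2 (Knapsack).** For adaptively chosen monotone submodular rewards under a known knapsack constraint with budget $K\ge c_{\min}>0$, the expected $(1-1/e)$-regret is $\tilde O((K/c_{\min})^{2/3}n^2T^{2/3})$.

*Proof.* Let $\mathcal S$ consist of the sets within budget, and take $g\equiv\kappa$. Nie et al. (2023) show that the deterministic partial enumeration algorithm is resilient with $\alpha=1-1/e$, $\delta=O(K/c_{\min})$ and $N=O(n^5)$. Apply Theorem 1(a). ∎

## 5 Lower Bounds for Resilient Classes

The next theorem applies to all learners, including those that know the class and have unlimited computation. Throughout this section, $\mathcal S=2^\Omega$.

**Theorem 3 (Both rates are optimal).** There are absolute constants $c_0,C_0>0$ with the following property. Let $\delta\ge3$, $T\ge C_0\delta^2Nn$ and $\min\{n,N\}\ge C_0\log T$.

(a) There is a convex class on $n$ base arms, with a deterministic $(1/8,1,\delta,N)$-resilient algorithm, on which every learner has
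$$
\max\{\mathbb E\mathcal R_f(T),\mathbb E\mathcal V_g(T)\}\ge c_0\,(\delta^2Nn/\log T)^{1/3}T^{2/3}
$$
against some oblivious adversary.

(b) There is a convex class on $n$ base arms, with a randomized $(1/8,1,\delta,N)$-resilient algorithm, on which every learner has
$$
\max\{\mathbb E\mathcal R_f(T),\mathbb E\mathcal V_g(T)\}\ge c_0\,(\delta^2Nn/\log T)^{1/4}T^{3/4}
$$
against some adaptive adversary.

*Proof sketch.* The adversary holds about $n/\log T$ secret keys and uses them in successive phases. Each key can be read from weak signals at one of many locations, and reading violates the constraint. On any mixture of phases, the offline algorithm needs only the key of a median phase. The learner must instead pay for a new key in every phase, which gives the factor $n$.

In (b), the offline algorithm inspects a small random fraction of the locations and meets its guarantee through rare successes. The adversary changes phase right after each success of the learner, so the learner cannot profit from such luck. The full proof is in Appendices C and D.

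The same construction accounts for the limitations of Algorithm 1.

**Proposition 2.** For large $n$, there is a deterministic polynomial-time algorithm $\mathcal A$ and a family of convex classes, on each of which $\mathcal A$ is $(1/8,1,3,n)$-resilient, with the following properties.

(a) A learner that knows $\mathcal A$ but not the class has worst-case expected regret at least $T/256$ for every $T\le2^{n/4-10}$.

(b) If one-way functions exist, then on one fixed class for each $n$, every polynomial-time learner has worst-case expected regret $\Omega(T)$ for every polynomial horizon $T=T(n)$.

The proof is in Appendix E. Applying (a) to the union of the classes shows that convexity cannot be dropped from Theorem 1(a).

## 6 Conclusions

On a convex class, resilience alone controls regret and constraint violation against an adaptive adversary. Up to logarithms, the worst-case rate is $(\delta^2Nn)^{1/3}T^{2/3}$ for deterministic offline algorithms and $(\delta^2Nn)^{1/4}T^{3/4}$ for randomized ones. Two questions remain open: the optimal rate for randomized algorithms against an oblivious adversary, and which classes admit an efficient implementation of Algorithm 1.

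## Appendix A: Proof of Proposition 1 and Theorem 2

**1. Step 1 is feasible.** The left side of (5) is linear in $\mu_t$ and affine in $M$, and both range over compact convex sets. For a given $M$, take the point mass at a table $Y\in\mathcal Y$ with $\|M-Y\|_\infty\le1/T$. Each inner product is then at most $\sum_A\nu_Y(A)\cdot2/T\le2N/T$. By the minimax theorem, a single $\mu_t$ works for all $M$.

**2. Moments of the bets.** Let $\mathbb E_t$ condition on the past, on $M_t$ and on $Y_t$, but not on the fresh seed of $\mathcal A$. The learner explores $A$ with conditional probability $\gamma\nu_{Y_t}(A)/N$. Also, $\|O_t-Y_t(A_t)\|_2^2\le2$. Writing $D=D_{c,Y_t}$, we obtain
$$
|X_{t,c}|\le\frac14,\qquad \mathbb E_tX_{t,c}=\frac{\gamma}{8N}\langle D,M_t-Y_t\rangle_{Y_t},\qquad \mathbb E_tX_{t,c}^2\le\frac{\gamma}{32N}\|D\|_{Y_t}^2. \tag{7}
$$

**3. Upper bound on wealth.** The forecast $Y_t$ is drawn after $M_t$ is chosen. Hence (5) and (7) give $\mathbb EW_t\le(1+\frac1{4T})\mathbb EW_{t-1}$. Since $W_0\le2|\mathcal S|$, we have $\mathbb EW_{T'}\le4|\mathcal S|$. By Markov's inequality, except with probability $4|\mathcal S|e^{-L}$,
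$$
\log w_{T',c}\le L\quad\text{for all }c. \tag{8}
$$

**4. Lower bound on wealth.** Put $G_{t,c}=2\langle D,M_t-Y_t\rangle_{Y_t}-\|D\|_{Y_t}^2$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Thus (7) gives
$$
\mathbb E_t(1+X_{t,c})^{-1}\le1-\frac{\gamma G_{t,c}}{16N}\le\exp\Big(-\frac{\gamma G_{t,c}}{16N}\Big).
$$
Therefore $w_{t,c}^{-1}\exp(\frac{\gamma}{16N}\sum_{s\le t}G_{s,c})$ is a nonnegative supermartingale starting at 1. This holds for every $c$, active or not. By Markov's inequality and a union bound, except with probability $2|\mathcal S|e^{-L}$,
$$
\frac{\gamma}{16N}\sum_{t\le T'}G_{t,c}\le\log w_{T',c}+L\quad\text{for all }c. \tag{9}
$$

**5. Realized losses.** The learner explores with probability at most $\gamma$, so (1) gives $\mathbb E_t\ell_c(M_t,A_t)\le\bar\ell_c(M_t,Y_t)+\gamma$. Conditionally, the loss lies in an interval of length 1. By the Azuma–Hoeffding inequality, except with probability $2|\mathcal S|e^{-L}$,
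$$
\sum_{t\le T'}\ell_c(M_t,A_t)\le\sum_{t\le T'}\bar\ell_c(M_t,Y_t)+\gamma T+\sqrt{TL}\quad\text{for all }c. \tag{10}
$$

The three failure probabilities sum to $8|\mathcal S|e^{-L}\le\xi/2$. Inequalities (8) and (9) give $\sum_tG_{t,c}\le32NL/\gamma$. For active $c$, Lemma 2 gives $\bar\ell_c(M_t,Y_t)\le\gamma+BG_{t,c}$ in every round. Substituting into (10) proves Proposition 1. ∎

For Theorem 2, Lemma 1 supplies (2). The middle term of (6) equals $32\delta^2NL/\gamma^3=32\gamma T$. Since $L/T\le\gamma^4\le\gamma^2$, the last term is at most $\gamma T$. The total is at most $35\gamma T$. ∎

## Appendix B: Proof of Theorem 1

Assume $\gamma_0\le1$. Then $\epsilon\le1$, $v\ge1$ and $L_0\le\gamma_0T$.

**1. The clean event.** Condition on the exploration phase. Fix $A\in Q$ and one of the two coordinates. Let $U_t$ be the increment of that coordinate of $H(A)$, and let $\mathbb E_t$ now condition on the past and on $M_t$. Then $|U_t|\le1$ and $\mathbb E_tU_t^2\le\gamma_0/N$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
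$$
\mathbb E_te^{\pm\epsilon(U_t-\mathbb E_tU_t)}\le e^{\epsilon^2\gamma_0/N}.
$$
By Ville's maximal inequality, all centered partial sums have absolute value at most $(L_0+\epsilon^2v)/\epsilon=2\epsilon v$, except with probability $2e^{-L_0}$. Hence, except with probability $4Ne^{-L_0}$, after every initial segment $I$ of the audit phase,
$$
\Big\|H(A)-\frac{\gamma_0}{N}\sum_{t\in I}(M_t(A)-y(A))\Big\|_\infty\le2\epsilon v\quad\text{for all }A\in Q. \tag{11}
$$

Let $J$ be the number of audits. We have $\mathbb Ee^J\le e^{2\gamma_0T}$, so $J\le2\gamma_0T+L_0\le3\gamma_0T$ except with probability $e^{-L_0}$. These two events together fail with probability at most $\xi/4$. Assume that both hold.

**2. The first two phases.** Fix an active $c$. Exploration lasts at most $N\lceil v\rceil\le2\gamma_0T$ rounds.

Let $I$ be the audit phase without its last round. The test has not fired at the end of $I$, so (11) gives
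$$
\Big\|\sum_{t\in I}(M_t(A)-y(A))\Big\|_\infty\le\frac{5\epsilon vN}{\gamma_0}=5\epsilon T\quad\text{for all }A\in Q.
$$
If $I$ is nonempty, the average $\bar M$ of $M_t$ over $I$ belongs to $\mathcal C_c$. This follows from convexity in case (a) and is immediate in case (b). Apply (3) to $\bar M$ and any table that extends $y$:
$$
\sum_{t\in I}\ell_c(M_t,\hat S)=|I|\,\ell_c(\bar M,\hat S)\le5\delta\epsilon T=5\gamma_0T.
$$
By (1), each audit adds at most 1, and so does the last round. The first two phases therefore have total loss at most $(2+5+3)\gamma_0T+1\le11\gamma_0T$.

**3. The stochastic case.** Let $M_t=M$ for all $t$. Apply Hoeffding's inequality to each query, conditionally on the earlier ones. Except with probability $4Ne^{-2L_0}\le\xi/4$, we have $\|y(A)-M(A)\|_\infty\le\epsilon$ for all $A\in Q$. Then (11) gives $\|H(A)\|_\infty\le3\epsilon v$ at all times, and the learner never switches. This proves (b).

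**4. The adversarial case.** Assume $\gamma\le1$. If the learner switches, condition on the history at that time. Apply Lemma 1 and Proposition 1 to the remaining rounds. The middle term of (6) equals $8\delta^2NL/\gamma^2=8\gamma T$, and $\sqrt{TL}\le\gamma T$. So the last phase has loss at most $11\gamma T$, except with probability $\xi/2$. Since $\gamma_0\le\gamma$, this proves (a). ∎

## Appendix C: A Hard Family and Its Resilience

Fix integers $k,b\ge1$ and $1\le q\le m$, and reals $\Delta\in(0,1]$ and $\theta\in(0,1/8]$. Put $p=q/m$ and $\kappa=1/8$.

A *codebook* consists of a finite set $\mathcal Z$ of labels together with, for each $z\in\mathcal Z$ and $j\in[k]$, a key $\sigma_j(z)\in\{\pm1\}^b$ and a location $u_j(z)\in[m]$. Write $\sigma_{j,r}(z)$ for the $r$th bit of the key, and set $\sigma_{j,0}(z)=1$.

Identify the actions below with distinct subsets of $\Omega$. For a label $z$ and a phase $i\in[k]$, define $M_{z,i}$ as follows.

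| Action | $f$ | $g$ |
|---|---|---|
| safe | $\frac\Delta8(1-\frac p{16})$ | $\kappa$ |
| master$(z')$, $z'\in\mathcal Z$ | $\Delta\,\mathbf 1[z'=z]$ | $\kappa$ |
| key$(j,\sigma)$, $j\in[k]$, $\sigma\in\{\pm1\}^b$ | $\frac\Delta2\,\mathbf 1[i\le j,\ \sigma=\sigma_j(z)]$ | $\kappa$ |
| clock$(j)$, $j\in[k]$ | $0$ | $\frac12+\theta(2\cdot\mathbf 1[i\le j]-1)$ |
| slot$(j,u,r)$, $j\in[k]$, $u\in[m]$, $0\le r\le b$ | $0$ | $\frac12+\theta\,\sigma_{j,r}(z)\,\mathbf 1[i\ge j,\ u=u_j(z)]$ |
| any other set | $0$ | $\kappa$ |

Clock and slot actions are called *probes*. Each probe violates the constraint by at least $1/4$. The *null table* $M_0$ has $f\equiv0$, with $g=1/2$ on probes and $g=\kappa$ elsewhere. Let $\mathcal C$ be the convex hull of $M_0$ and all the $M_{z,i}$.

Consider the following offline algorithm. It does not depend on the codebook, and it is deterministic when $q=m$.

1. By binary search, find $j\in[k]$ such that $\hat g(\text{clock}(j))\ge1/2$ or $j=k$, and also $\hat g(\text{clock}(j-1))<1/2$ or $j=1$.
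2. Draw a uniformly random $q$-subset of $[m]$. Within it, choose the $u$ that maximizes $\hat g(\text{slot}(j,u,0))$.
3. For $r=1,\dots,b$, let $\hat\sigma_r$ be the sign of $\hat g(\text{slot}(j,u,r))-1/2$.
4. Output whichever of safe and key$(j,\hat\sigma)$ has the larger value of $\hat f$.

Ties are broken by a fixed rule.

**Lemma 3.** This algorithm is $\big(1/8,\ 1,\ 2+\Delta p/(8\theta),\ \lceil\log_2k\rceil+q+b+2\big)$-resilient on $\mathcal C$.

*Proof.* The query count is immediate, and the output always has $g=\kappa$. Write
$$
M=(1-a)M_0+a\sum_{z,i}\lambda(z,i)M_{z,i},
$$
where $a\in[0,1]$ and $\lambda$ is a probability distribution. Let $z$ be a label of largest mass, and let $\lambda^*$ be that mass. The optimal value $f^*$ is at most $a\Delta\max\{\lambda^*,1/2\}$.

Let $U$ be the larger of the true rewards of the two candidates in Step 4. The output has reward at least $U-2\epsilon$. It therefore suffices to show that $\mathbb EU\ge f^*/8-\Delta p\epsilon/(8\theta)$.

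If $\lambda^*\le1-p/16$, then $f(\text{safe})\ge f^*/8$. If $\epsilon>a\theta/16$, then
$$
f^*/8-f(\text{safe})\le a\Delta p/128\le\Delta p\epsilon/(8\theta).
$$

In the remaining case, labels other than $z$ have total mass at most $1/16$. The normalized signals $(g-1/2)/(a\theta)$ are also read with error at most $1/16$. The normalized signal of clock$(j)$ is $2\lambda(i\le j)-1$. Step 1 thus ensures that $\lambda(i\le j)$ and $\lambda(i\ge j)$ are both at least $15/32$. Restricted to label $z$, both masses are at least $3/8$.

It follows that the normalized signal of slot$(j,u_j(z),r)$, multiplied by $\sigma_{j,r}(z)$, is at least $3/8-1/16=5/16$. At every other location the signal has absolute value at most $1/16$. So whenever $u_j(z)$ is sampled, Steps 2 and 3 recover $\sigma_j(z)$. This happens with probability $p$, and the recovered key has reward at least $3a\Delta/16$. Hence
$$
\mathbb EU\ge\frac{a\Delta}8\Big[(1-p)\Big(1-\frac p{16}\Big)+\frac{3p}2\Big]\ge\frac{a\Delta}8\ge\frac{f^*}8.\qquad∎
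$$

In the online games below, the constraint value of a probe is observed as a Bernoulli variable. All other observations are exact.

## Appendix D: Proof of Theorem 3

**1. Parameters.** Take $C_0$ sufficiently large. Set
$$
b=\lceil3\log_2T\rceil,\qquad k=\lfloor n/(8b)\rfloor\ge1,\qquad q=\lfloor N/2\rfloor,\qquad x=\delta^2kq/T\le1/C_0.
$$

- For (a), take $m=q$ and $\Delta=x^{1/3}$, so that $p=1$.
- For (b), take $m=\lceil qx^{-1/4}\rceil$ and $\Delta=1$, so that $x^{1/4}/2\le p\le x^{1/4}$.

In both cases put $\theta=\Delta p/\delta\le1/8$ and $\Lambda=\Delta pT$. Substitution gives
$$
m\le T,\qquad km/\theta^2\ge\Lambda,\qquad \Lambda\ge\tfrac12C_0^{2/3}k. \tag{12}
$$
Up to an absolute constant, $\Lambda$ is the claimed lower bound.

Let the labels be all tuples $z=((\sigma_j,u_j)_{j\le k},\sigma_{k+1})$, where $\sigma_{k+1}$ is an extra $b$-bit string. Then $|\mathcal Z|\le2^{(2k+1)b}\le2^{3n/8}$. Each of the other four named types has at most $2^{2b}\le2^{n/4}$ actions, so the construction fits in $2^\Omega$. Lemma 3 gives resilience parameter $2+\delta/8\le\delta$, with at most $q+2b+2\le N$ queries.

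**2. The adversaries.** Draw $z$ uniformly. In phase $i$ the adversary plays $M_{z,i}$. Say that phase $i$ is *opened* when the learner plays key$(i,\sigma_i)$ during it.

- In (a), the $k$ phases are fixed consecutive blocks that cover the horizon, each of length at most $2T/k$.
- In (b), a phase ends as soon as it is opened. After phase $k$, the adversary plays $M_0$.

**3. Censoring lucky guesses.** A round of phase $i$ is *lucky* if the learner plays master$(z)$, or key$(j,\sigma_j)$ with $j>i$. In the *censored game*, the learner is shown reward zero for all master actions and for all keys whose index exceeds the current phase.

Censored feedback in phase $i$ depends on $z$ only through $(\sigma_j,u_j)_{j\le i}$. Given the history, the later components of $z$, including $\sigma_{k+1}$, therefore remain independent and uniform. So a lucky round occurs with probability at most $T2^{-b}\le T^{-2}$. Couple the real and censored games so that they agree unless a lucky round occurs.

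**4. Opening phases requires probes.** In the censored game, let $J$ count the opened phases and $P$ the probes. Put $\eta=10^{-3}$ and $s=\eta^2m/(2\theta^2)$. Let $E_i$ be the event that phase $i$ is opened after at most $s$ probes within that phase.

Condition on reaching phase $i$, on the history so far, and on $(\sigma_j,u_j)_{j<i}$. Stop the transcript of the phase when it is opened, when it or the horizon ends, or just before the number of its probes would exceed $s$. Let $\mathbb P_1$ be the joint law of $(\sigma_i,u_i)$ and this transcript. Let $\mathbb P_0$ be the corresponding law when all actions slot$(i,\cdot,\cdot)$ return fair coins.

Under $\mathbb P_0$, the learner can find $\sigma_i$ only by guessing, so $\mathbb P_0(E_i)\le T2^{-b}\le T^{-2}$. The transcript is also independent of $u_i$ under $\mathbb P_0$. Hence the expected number of plays of slot$(i,u_i,\cdot)$ is at most $s/m$. Each such play contributes divergence
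$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\theta)\big)=-\tfrac12\log(1-4\theta^2)\le4\theta^2.
$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\theta^2s/m=2\eta^2$. By Pinsker's inequality, $\mathbb P_1(E_i)\le\eta+T^{-2}$.

At most $P/s$ phases contain more than $s$ probes. Using (12), we obtain
$$
\frac{\mathbb EJ}{k}\le\eta+T^{-2}+\frac{2\,\mathbb EP}{\eta^2\Lambda}. \tag{13}
$$

**5. Conclusion.** All expectations here include the draw of $z$. If $\mathbb E\mathcal V_g(T)>\eta^3\Lambda/8$, we are done, so suppose otherwise.

In the real game, every probe adds at least $1/4$ to the CCV and every other action adds zero. The coupling then gives $\mathbb EP\le\eta^3\Lambda/2+1/T$. For large $C_0$, (13) yields $\mathbb EJ/k\le3\eta$.

Compare the learner with master$(z)$, which is always feasible, and suppose that no round is lucky. Within a phase, a play of the current correct key has regret $-3\Delta/8\ge\Delta p/128-\Delta/2$. Every other play has regret at least $\Delta p/128$.

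In (a), correct keys are played in at most $2TJ/k$ rounds, so
$$
\mathcal R_f(T)\ge\Lambda\Big(\frac1{128}-\frac Jk\Big).
$$
In (b), correct keys are played in at most $k$ rounds. Null rounds have regret zero and occur only if $J=k$. Thus
$$
\mathcal R_f(T)\ge\frac{\Lambda}{128}\mathbf 1[J<k]-\frac k2\ge\frac\Lambda{128}\Big(1-\frac Jk\Big)-\frac k2.
$$

Since $\mathcal R_f(T)\ge-T$ always, lucky rounds reduce the expectation of either bound by at most $2/T$. By (12) and $\mathbb EJ/k\le0.003$, both cases give $\mathbb E\mathcal R_f(T)\ge\Lambda/256$ for large $C_0$.

We have shown that the expected CCV or the expected regret, averaged over $z$, is $\Omega(\Lambda)$. Some fixed $z$ attains at least this average. ∎

## Appendix E: Proof of Proposition 2

Use Appendix C with $b=\lfloor n/4\rfloor$, $k=2^b$, $\mathcal Z=\{\pm1\}^b$, $m=q=1$, $\Delta=1$ and $\theta=1/8$. For large $n$, an action can be encoded in $n$ bits by writing its type and its indices. By Lemma 3, the same polynomial-time algorithm is $(1/8,1,3,n)$-resilient for every codebook.

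The adversary draws $z$ uniformly and plays $M_{z,t}$ in round $t$. Call round $t$ a *success* if the learner plays master$(z)$, or key$(j,\sigma_j(z))$ with $j\ge t$. Let $\pi$ be the probability of at least one success. Without a success the regret is at least $T/128$, so
$$
\mathbb E\mathcal R_f(T)\ge T/128-2\pi T.
$$
Showing the learner reward zero for every master and key action does not change $\pi$. In this modified game, the feedback before round $t$ can be generated from $\sigma_1(z),\dots,\sigma_{t-1}(z)$.

(a) Draw the codebook uniformly at random. Each round of the modified game is a success with probability at most $2^{-b}$. Hence $\pi\le T2^{-b}\le2^{-9}$, and some codebook and label give expected regret at least $T/256$.

(b) One-way functions yield a pseudorandom function family $F_z:[2^b]\to\{\pm1\}^b$ with $b$-bit seeds (Goldreich et al., 1986; Håstad et al., 1999). Take $\sigma_j(z)=F_z(j)$.

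Consider a predictor that draws $t\in[T]$ uniformly, queries $F_z$ at $1,\dots,t-1$, and simulates the modified game up to the choice of $A_t$. If $A_t$ is key$(j,\sigma)$ with $j\ge t$, it predicts $F_z(j)=\sigma$. If $A_t$ is master$(z')$, it predicts $F_z(t)=F_{z'}(t)$.

This predictor runs in polynomial time and is correct at an unqueried input with probability at least $\pi/T$. Against a random function it would be correct with probability at most $2^{-b}$. Pseudorandomness therefore makes $\pi$ negligible, and the expected regret is $\Omega(T)$. ∎
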